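\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{A signed version of Chebotar\"ev's theorem\\ and lower bounds for sparse phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emmrich and Kunis applied real versions of Chebotar\"ev's theorem to the recovery of sparse polynomials from their absolute values at the nodes $\cos(2\pi j/p)$, $p$ an odd prime. For real polynomials with a constant term and $k$ further terms at unknown positions, their argument needs $4k+1$ nodes, while $2k+2$ generic linear measurements would do. We prove that in the Chebyshev basis, up to degree $(p-1)/2$, any $3k+1$ nodes determine the polynomial up to sign. Gaussian periods show that this number cannot be lowered whenever $p\equiv1\bmod 2k$ and $p>6k$. In the monomial basis, any $3k+1$ nodes suffice regardless of the degree, and any $\lfloor(5k+3)/2\rfloor$ nodes suffice once $p$ is large in terms of $k$.

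\medskip
\noindent\emph{2020 AMS Mathematics Subject Classification}: 11C08, 11T22, 15B99, 65T50, 94A12.
\end{abstract}

\section{Introduction}
Fix an odd prime $p$ and put $r=\frac{p-1}{2}$ and $x_j=\cos(2\pi j/p)$. We call $x_0,\ldots,x_r$ the \emph{nodes}. The Chebyshev polynomials $T_a$ satisfy $T_a(x_j)=x_{aj}$. Evaluating monomials or Chebyshev polynomials at the nodes gives two real analogues of the Fourier matrix, and Chebotar\"ev's theorem holds for both.

\begin{theorem}[See \cite{EK,GKK}]\label{th:known}
Neither $(x_j^a)_{j,a=1,\ldots,r}$ nor $(T_a(x_j))_{j,a=0,\ldots,r}$ has a vanishing minor.
\end{theorem}

Emmrich and Kunis \cite[Section 3]{EK} conclude via the complement property \cite{BCE} that a minimal number of phaseless evaluations determines a sparse polynomial in either basis. If the positions of its $s$ terms are known, this argument gives $2s-1$ nodes, which is indeed minimal. If they are unknown, it gives $4s-1$ nodes, whereas the minimal number of measurements is $2s$ \cite{WX}. We ask how much of this gap can be closed.

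For $k\ge1$, consider the following classes of real polynomials:
\begin{align*}
\cC_k&=\Big\{c_0+\sum_{a\in A}c_aT_a \colon A\subseteq\{1,\ldots,r\},\ \#A\le k\Big\},\\
\cM_k&=\Big\{c_0+\sum_{a\in A}c_aX^a \colon A\subseteq\{1,2,3,\ldots\},\ \#A\le k\Big\}.
\end{align*}
For such a class $\mathcal P$, let
\[
Z_p(\mathcal P)=\max_{f,g\in\mathcal P,\ f\ne\pm g}\#\{j\in\{0,\ldots,r\}\colon |f(x_j)|=|g(x_j)|\}.
\]
Thus, for $m\le r+1$, every choice of $m$ nodes determines all members of $\mathcal P$ up to sign exactly if $m>Z_p(\mathcal P)$. Our main result says that for the Chebyshev basis half of the gap can be closed, and in general no more.

\begin{theorem}[See Sections \ref{sec:signed} and \ref{sec:lower}]\label{th:main}
For every odd prime $p$ and every $k\ge1$ we have $Z_p(\cC_k)\le 3k$. If $p\equiv1\bmod 2k$ and $p>6k$, then
\[
Z_p(\cC_k)=3k.
\]
\end{theorem}

For each $k$, equality therefore holds for infinitely many primes. Our extremal construction uses the constant term, which is included in the cosine matrix of \cite{GKK} but not in that of \cite{EK}. For the latter matrix, a different construction shows that the minimal number $2s$ can fail as well.

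\begin{theorem}[See Section \ref{sec:noconst}]\label{th:noconst}
Let $p\equiv1\bmod 8$ be a prime such that $p-1$ is not a power of $2$, and let $s=\frac{p-1}{4}$. There are real polynomials $f\neq\pm g$, each a combination of at most $s$ of $T_1,\ldots,T_r$, with $|f|=|g|$ at all $2s+1$ nodes.
\end{theorem}

The constant $3$ in Theorem \ref{th:main} depends on the basis and not only on the nodes.

\begin{theorem}[See Sections \ref{sec:signed} and \ref{sec:monomial}]\label{th:monomial}
For every odd prime $p$ and every $k\ge1$ we have $Z_p(\cM_k)\le3k$. There is a number $p_0(k)$ such that for all primes $p\ge p_0(k)$
\[
2k+1\le Z_p(\cM_k)\le\frac{5k+1}{2}.
\]
\end{theorem}

These results relate to earlier work in the following way.
\begin{enumerate}
\item Uniqueness of real $s$-sparse vectors from about $4s$ phaseless measurements goes back to \cite{LV,OE}. Wang and Xu \cite[Theorem 2.1]{WX} showed that, if $s$ is less than the dimension, $2s$ measurements are necessary and $2s$ generic ones are sufficient. For arbitrary rows of the matrices in Theorem \ref{th:known}, we know of no earlier improvement on the general bounds $2s$ and $4s-1$.
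\item Our upper bounds count roots in a $p$-adic disc. For monomials, this count is contained in the work of Lenstra \cite[Section 7]{Le}, see also Avenda\~no and Krick \cite[Proposition 3.8]{AK}. We give a short proof that covers both bases.
\item The step from $4k$ to $3k$ uses that $1\not\equiv-1\bmod p$. The same mechanism underlies the results of Loukaki \cite{Lo} and of Caragea, Lee, Malikiosis, and Pfander \cite[Theorem 1.4]{CLMP} on minors of the Fourier matrix of order $2p$.
\item Garcia, Karaali, and Katz \cite{GKK} determined the possible supports of a single function that is invariant under a subgroup of $\F_p^\times$, and they observed the special role of the zero frequency. Our lower bound exploits this for a pair of functions.
\end{enumerate}

Three quantities are left undetermined: $Z_p(\cC_k)$ for general $k\nmid r$, the exact threshold without a constant term, and $Z_p(\cM_k)$ in general.

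Section \ref{sec:pre} collects two standard tools, and Section \ref{sec:signed} proves the upper bound $3k$. The constructions are given in Section \ref{sec:lower}, and Section \ref{sec:monomial} treats monomials for large primes.

\section{Prerequisites}\label{sec:pre}
Using a field isomorphism $\C\cong\overline{\Q}_p$, we extend the $p$-adic valuation to $\nu\colon\C\to\Q\cup\{\infty\}$ with $\nu(p)=1$. Let $\omega=\exp(2\pi \mathrm{i}/p)$. For $p\nmid j$ we have $\nu(\omega^j-1)=\frac1{p-1}$ and $x_j-1=\frac12\omega^{-j}(\omega^j-1)^2$. Hence $\delta=x_1-1$ has valuation $1/r$, and every node lies in the disc
\[
\D=\{x\in\C\colon\nu(x-1)\ge\nu(\delta)\}.
\]
For a nonzero $f\in\C[X]$, write $f(1+\delta Y)=\sum_n f_nY^n$ and set
\[
w(f)=\min_n\nu(f_n),\qquad N(f)=\max\{n\colon\nu(f_n)=w(f)\}.
\]

\begin{lemma}\label{lem:newton}
A nonzero $f\in\C[X]$ has exactly $N(f)$ roots in $\D$, counted with multiplicity.
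\end{lemma}

\begin{proof}
If $f$ is scaled so that $w(f)=0$, then $N(f)$ is the degree of $f(1+\delta Y)$ over the residue field. So $N$ is additive on products. Finally, $N(X-\xi)$ equals $1$ for $\xi\in\D$ and $0$ otherwise.
\end{proof}

The second tool is the univariate case of Khovanskii's bound for Pfaffian functions. It is used only in Section \ref{sec:monomial}.

\begin{lemma}[See \cite{Kh,GV}]\label{lem:khov}
For all integers $\rho,D\ge1$ there is an integer $K(\rho,D)$ with the following property. Let $\psi_1,\psi_2,\ldots$ be at most $\rho$ real analytic functions on an open interval $J$, such that each derivative $\psi_i'$ is a real polynomial of degree at most $2$ in $\psi_1,\ldots,\psi_i$. Then a real polynomial of degree at most $D$ in these functions either vanishes identically on $J$ or has at most $K(\rho,D)$ zeros in $J$.
\end{lemma}

\section{Signed version of Chebotar\"ev's theorem}\label{sec:signed}
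In this section, $(\phi_a)$ denotes either the family $T_0,\ldots,T_r$ or the family of all monomials $X^a$, $a\ge0$. We first extend Theorem \ref{th:known} from the nodes to the whole disc.

\begin{lemma}\label{lem:count}
If $f\ne0$ is a complex combination of $s\le r+1$ of the $\phi_a$, then $N(f)\le s-1$.
\end{lemma}

\begin{proof}
In both families, the Taylor expansion at $1$ has the form $\phi_a(1+Y)=\sum_n\kappa_nR_n(\lambda_a)Y^n$, where
\begin{align*}
\lambda_a&=a,& R_n(\lambda)&=\prod_{i=0}^{n-1}(\lambda-i),&\kappa_n&=\frac1{n!}&&\text{for }\phi_a=X^a,\\
\lambda_a&=a^2,& R_n(\lambda)&=\prod_{i=0}^{n-1}(\lambda-i^2),&\kappa_n&=\frac{2^n}{(2n)!}&&\text{for }\phi_a=T_a.
\end{align*}
The second line is the classical formula $T_a^{(n)}(1)=\prod_{i=0}^{n-1}\frac{a^2-i^2}{2i+1}$. For $f=\sum_{a\in A}c_a\phi_a$ with $\#A=s$, we obtain
\[
f_n=\kappa_n\delta^n\mu_n,\qquad \mu_n=\sum_{a\in A}c_aR_n(\lambda_a).
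\]
The remainder of $R_n$ modulo the monic integer polynomial $\prod_{a\in A}(\lambda-\lambda_a)$ is an integer combination of $R_0,\ldots,R_{s-1}$. Hence $\nu(\mu_n)\ge M:=\min_{i<s}\nu(\mu_i)$ for all $n$, and $M$ is finite because $f\ne0$. Since $\nu(\kappa_i)=0$ for $i\le r$, we have
\[
w(f)\le M+\frac{s-1}{r}.
\]
It therefore suffices to show that $\nu(\kappa_n)+\frac nr>\frac{s-1}r$ for $s\le n\le\deg f$. This is clear if $\nu(\kappa_n)=0$, which covers the Chebyshev case, and the monomial case for $n<p$. For monomials and $n\ge p$, Legendre's bound $\nu(n!)\le\frac{n-1}{p-1}$ gives
\[
\nu(\kappa_n)+\frac nr\ge\frac{n+1}{2r}\ge\frac{r+1}{r}>\frac{s-1}{r}.\qedhere
\]
\end{proof}

\begin{remark}
In particular, the Vandermonde part of Theorem \ref{th:known} holds with arbitrary exponents $a\ge0$. In contrast, it fails if $p$ is replaced by any odd composite number $nn'$ with $n,n'\ge3$. Indeed, $X\cdot(T_n(X)-\cos(2\pi/n'))$ has $\frac{n+3}2\le n$ terms, with exponents in $\{1,\ldots,\frac{nn'-1}2\}$. It vanishes at the $n$ distinct points $\cos\frac{2\pi(1+in')}{nn'}$, $0\le i<n$.
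\end{remark}

The advantage of the disc is that the root counts of $f+g$ and $f-g$ are now coupled.

\begin{lemma}\label{lem:signs}
If $f,g\in\C[X]$ are nonzero and $f\ne\pm g$, then
\[
\min\{N(f+g),N(f-g)\}\le\max\{N(f),N(g)\}.
\]
\end{lemma}

\begin{proof}
Let $M=\min\{w(f),w(g)\}$, so that $w(f\pm g)\ge M$. The sum and the difference of $f+g$ and $f-g$ are $2f$ and $2g$, and $\nu(2)=0$. Hence some $P\in\{f+g,f-g\}$ has $w(P)=M$. For $n>\max\{N(f),N(g)\}$, both $\nu(f_n)$ and $\nu(g_n)$ exceed $M$, and then so does $\nu(P_n)$.
\end{proof}

\begin{theorem}\label{th:signed}
Let $A,A'$ be index sets with at most $s$ elements each, and let $f=\sum_{a\in A}c_a\phi_a$ and $g=\sum_{a\in A'}c'_a\phi_a$ have complex coefficients. If $f\ne\pm g$, then $f^2=g^2$ holds at no more than
\[
\#(A\cup A')+s-2
\]
nodes.
\end{theorem}

\begin{proof}
There are only $r+1$ nodes, so we may assume $\#(A\cup A')\le r+1$. By Lemma \ref{lem:count}, both $N(f+g)$ and $N(f-g)$ are at most $\#(A\cup A')-1$. Moreover, one of them is at most $s-1$. This follows from Lemma \ref{lem:count} if $f$ or $g$ is zero, and from Lemmata \ref{lem:count} and \ref{lem:signs} otherwise. A node with $f^2=g^2$ is a root of $f+g$ or $f-g$ in $\D$, and Lemma \ref{lem:newton} completes the proof.
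\end{proof}

For $f,g\in\cC_k$ or $f,g\in\cM_k$ we can take $s=k+1$ and $0\in A\cap A'$, so that $\#(A\cup A')\le2k+1$. This proves the bound $3k$ in Theorems \ref{th:main} and \ref{th:monomial}. If the constant term is not singled out, Theorem \ref{th:signed} says that any $3s-1$ nodes determine a real polynomial with $s$ terms up to sign.

\begin{remark}
Nonvanishing minors alone cannot give a bound below $4k$. Take vectors $f,g\in\R^{2k+1}$, supported on $\{0,\ldots,k\}$ and $\{0,k+1,\ldots,2k\}$, such that $f+g$ and $f-g$ have no zero entry. The hyperplanes $(f+g)^\perp$ and $(f-g)^\perp$ are distinct, and each of them projects onto any $2k$ coordinates. So a matrix $W$ with $2k$ generic rows from each hyperplane has no vanishing minor. Nevertheless, $|Wf|=|Wg|$ in all $4k$ entries.
\end{remark}

\section{Lower bounds for the Chebyshev basis}\label{sec:lower}
We identify $\{1,\ldots,r\}$ with the cyclic group $G=\F_p^\times/\{\pm1\}$. For a coset $C$ of a subgroup $H\subseteq G$, let
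\[
U_C=\sum_{a\in C}T_a.
\]
Up to a factor $2$, its values at $x_1,\ldots,x_r$ are Gaussian periods.

\begin{lemma}\label{lem:period}
For $j\in G$, the value $U_C(x_j)$ depends only on the coset $jH$.
\end{lemma}

\begin{proof}
We have $U_C(x_j)=\sum_{b\in jC}x_b$, and the coset $jC$ depends only on $jH$.
\end{proof}

Among combinations of the $U_C$, one linear condition thus controls $\#H$ nodes, and one free coefficient costs $\#H$ terms. The constant polynomial has the same invariance but costs a single term. This is the source of the excess over the generic count.

\begin{theorem}\label{th:lower}
Let $H\subseteq G$ be a subgroup of order $h$, let $l\ge1$, and let $B_0,\ldots,B_{2l}$ be distinct cosets of $H$. Then there are $f,g\in\cC_{lh}$ with $f\ne\pm g$ and
\[
|f(x_j)|=|g(x_j)|\qquad\text{for all }j\in B_0\cup\ldots\cup B_{2l}.
\]
In particular, $Z_p(\cC_k)\ge(2l+1)h$ whenever $h\mid r$, $lh\le k$, and $(2l+1)h\le r$.
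\end{theorem}

\begin{proof}
Choose distinct cosets $C_1,\ldots,C_{2l}$ of $H$ and consider
\[
P=c_0+\sum_{i=1}^{2l}c_iU_{C_i}.
\]
By Lemma \ref{lem:period}, the vanishing of $P(x_j)$ for all $j\in B_1\cup\ldots\cup B_{2l}$ amounts to $2l$ homogeneous real linear equations in $2l+1$ unknowns. Fix a nonzero solution. A nonzero constant has no root, so $(c_1,\ldots,c_{2l})\ne0$. Again by Lemma \ref{lem:period}, there is $c_0'\in\R$ such that
\[
Q=c_0'+\sum_{i=1}^{l}c_iU_{C_i}-\sum_{i=l+1}^{2l}c_iU_{C_i}
\]
vanishes at $x_j$ for all $j\in B_0$. Both $P$ and $Q$ are nonzero, since $T_0,\ldots,T_r$ are linearly independent. The polynomials
\[
f=\frac{P+Q}2=\frac{c_0+c_0'}2+\sum_{i=1}^lc_iU_{C_i},\qquad
g=\frac{P-Q}2=\frac{c_0-c_0'}2+\sum_{i=l+1}^{2l}c_iU_{C_i}
\]
belong to $\cC_{lh}$. They satisfy $f\ne\pm g$ and $f^2-g^2=PQ$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
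The upper bound was shown in Section \ref{sec:signed}. The conditions $p\equiv1\bmod2k$ and $p>6k$ mean $k\mid r$ and $3k\le r$. So Theorem \ref{th:lower} applies with $h=k$ and $l=1$.
\end{proof}

\begin{corollary}
Let $p\equiv1\bmod6$ be prime. The values $|f(x_1)|,\ldots,|f(x_r)|$ determine every $f\in\cC_k$ up to sign if and only if $k<r/3$.
\end{corollary}

\begin{proof}
For $k<r/3$ use $Z_p(\cC_k)\le3k<r$. For $k\ge r/3$ use Theorem \ref{th:lower} with $h=r/3$ and $l=1$.
\end{proof}

By comparison, $r$ generic measurements allow every $k\le r/2-1$.

\begin{example}
Let $p=13$ and $k=2$. The cosets of $H=\{1,5\}$ are $\{1,5\}$, $\{2,3\}$, and $\{4,6\}$. Up to scaling and signs, the construction with $C_1=\{1,5\}$, $C_2=\{2,3\}$, and $B_0=\{4,6\}$ gives
\[
f\approx0.9404+1.8127\,(T_1+T_5),\qquad g\approx1.5305-0.4965\,(T_2+T_3).
\]
These trinomials have the same absolute value at six nodes, see Table \ref{tab:ex}. Six generic measurements would separate them.
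\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{c|rrr}
$j$&$1,5$&$2,3$&$4,6$\\ \hline
$f(x_j)$&$1.19$&$2.19$&$-1.46$\\
$g(x_j)$&$1.19$&$2.19$&$1.46$
\end{tabular}
\caption{Rounded values of an extremal pair for $p=13$ and $k=2$.}
\label{tab:ex}
\end{table}

\begin{remark}
Suppose that the constant is counted like any other term. Let $s\ge2$, $p\equiv1\bmod2(s-1)$, and $p>6(s-1)$. For combinations of $s$ of $T_0,\ldots,T_r$, any $3s-1$ nodes suffice and some $3s-3$ nodes do not. So in this model our bounds differ by one.
\end{remark}

\begin{remark}
The same proofs apply to the complex Fourier matrix. Take the nodes $\omega^j$, the monomials of degree less than $p$, and $\delta=\omega-1$. Then all relevant $\kappa_n$ are units, so Lemma \ref{lem:count} holds for all $s\le p$. In Theorem \ref{th:lower}, use $G=\F_p^\times$ and $U_C=\sum_{a\in C}X^a$. Hence complex polynomials $f\ne\pm g$ of degree less than $p$, with at most $k$ nonconstant terms each, satisfy $f^2=g^2$ at no more than $3k$ of the $p$-th roots of unity. This is attained if $k\mid p-1$ and $p>3k$.
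\end{remark}

\subsection{Polynomials without constant term}\label{sec:noconst}
Without $T_0$, counting equations gives no excess. Instead we use that a skew-symmetric form on a space of odd dimension is degenerate.

\begin{proof}[Proof of Theorem \ref{th:noconst}]
By assumption, $r=2hn$ with a power of two $h\ge2$ and an odd number $n=2l+1\ge3$. Then $s=hn$. Let $u\in G$ have order $2h$, and let
\[
E=\{\varphi\colon G\to\R\ :\ \varphi(u^2j)=-\varphi(j)\text{ for all }j\},
\]
with the standard inner product. Since $u^2$ has the even order $h$, we have $\dim E=2n$. The map $(R\varphi)(j)=\varphi(uj)$ is orthogonal on $E$ and $R^2=-\mathrm{id}$, so $R^\top=-R$.

For $a\in G$, define
\[
W_a=\sum_{i=0}^{h-1}(-1)^iT_{u^{2i}a},\qquad e_a(j)=W_a(x_j)=\sum_{i=0}^{h-1}(-1)^ix_{u^{2i}aj}.
\]
Then $W_a(x_0)=0$, $e_a\in E$, $Re_a=e_{ua}$, and $Re_{ua}=-e_a$. The function $e_a$ has no zero, because $x_1,\ldots,x_r$ are linearly independent over $\Q$. For $a,b\in G$, the sum $\sum_{j\in G}x_{aj}x_{bj}$ equals $\frac p4-\frac12$ if $a=b$ and $-\frac12$ otherwise. As the signs in $W_a$ add up to zero, $e_a\perp e_b$ whenever $b\notin a\langle u^2\rangle$. So if $a_1,\ldots,a_n$ represent $G/\langle u\rangle$, then $E$ is the orthogonal sum of the $R$-invariant planes $E_i$ with orthogonal bases $e_{a_i},e_{ua_i}$. Put
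\[
V=E_1\oplus\ldots\oplus E_l\oplus\R e_{a_n},\qquad
V'=E_{l+1}\oplus\ldots\oplus E_{2l}\oplus\R e_{a_n}.
\]
Both spaces have dimension $n$, and $V'$ is the orthogonal complement of $RV$ in $E$.

Choose a nonconstant function $\eps\colon G\to\{\pm1\}$ that is constant on each coset of $\langle u\rangle$. Multiplication by $\eps$ is a symmetric operator on $E$ that commutes with $R$. Hence the bilinear form $\langle\eps\varphi,R\psi\rangle$ is skew-symmetric. Since $\dim V$ is odd, there is a nonzero $\varphi\in V$ with $\eps\varphi\perp RV$, that is, $\eps\varphi\in V'$.

Expand $\varphi$ and $\eps\varphi$ in the above bases of $V$ and $V'$, and replace each $e_a$ by $W_a$. This gives polynomials $f$ and $g$ with at most $nh=s$ Chebyshev terms each, none of them $T_0$. They satisfy $g(x_j)=\eps(j)f(x_j)$ for $j\in G$ and $f(x_0)=g(x_0)=0$. If $f=\pm g$, then $\varphi\in V\cap V'=\R e_{a_n}$ has no zero, and $\eps\varphi=\pm\varphi$ forces $\eps$ to be constant. Thus $f\ne\pm g$.
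\end{proof}

\section{The monomial basis for large primes}\label{sec:monomial}
We now show that Theorem \ref{th:main} has no analogue for monomials when $k\ge2$ and $p$ is large. The plan is to replace $\omega$ by an indeterminate and then compare degrees. Since the exponents may be much larger than $p$, the first step needs Lemma \ref{lem:khov}.

Throughout, $A$ and $A'$ are sets of $k+1$ nonnegative integers, both containing $0$, and we put $d=\#(A\cap A')-1$. Given signs $\eps_1,\ldots,\eps_m$ and points $y_1,\ldots,y_m$, we regard
\begin{equation}\label{eq:system}
f(y_j)=\eps_j\,g(y_j),\qquad j=1,\ldots,m,
\end{equation}
as a linear system for the $2k+2$ coefficients of polynomials $f$ and $g$ with exponents in $A$ and $A'$, respectively.

\begin{lemma}\label{lem:transfer}
There is a number $p_0(k)$ such that the following holds for all primes $p\ge p_0(k)$ and all $2k+2\le m\le3k$. If \eqref{eq:system} has a nonzero solution for distinct nodes $y_j=x_{b_j}$, then it has a nonzero solution over $\Q(z)$ for $y_j=\frac12(z^{n_j}+z^{-n_j})$, with some distinct integers $n_1,\ldots,n_m\ge0$.
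\end{lemma}

\begin{proof}
Let $L=K(3k(2k+3),2k+2)+1$ and $p>(4L)^{3k}$. By Dirichlet's approximation theorem, there is $1\le\ell\le(4L)^m$ such that every $\ell b_j/p$ has distance less than $1/(4L)$ from $\Z$. So $\ell b_j\equiv\pm n_j\bmod p$ with integers $0\le n_j<p/(4L)$. The $n_j$ are distinct, because $p\nmid\ell$ and the nodes are distinct.

Let $\Delta\in\Z[y_1,\ldots,y_m]$ be any minor of order $2k+2$ of the matrix of \eqref{eq:system}. It vanishes at $(x_{b_j})_j$, and hence at the Galois conjugates $(x_{i\ell b_j})_j$ for $i=1,\ldots,L$. So the function
\[
t\mapsto\Delta(\cos n_1t,\ldots,\cos n_mt)
\]
has the $L$ zeros $t=2\pi i/p$ in the interval $J=(0,\pi/(2\max_jn_j))$. On $J$, the functions $\tau_j=\tan n_jt$ and $\psi_{j,a}=(\cos n_jt)^a$, $a\in A\cup A'$, are analytic and satisfy
\[
\tau_j'=n_j(1+\tau_j^2),\qquad\psi_{j,a}'=-an_j\tau_j\psi_{j,a}.
\]
There are at most $3k(2k+3)$ of them, and our function is a polynomial of degree at most $2k+2$ in the $\psi_{j,a}$. By Lemma \ref{lem:khov}, it vanishes on all of $J$. It is a Laurent polynomial in $z=\exp(\mathrm{i}t)$ with rational coefficients, and this Laurent polynomial must be zero. As $\Delta$ was arbitrary, the system has rank less than $2k+2$ over $\Q(z)$.
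\end{proof}

\begin{lemma}\label{lem:degrees}
Let $y_j=\frac12(z^{n_j}+z^{-n_j})$ with distinct integers $n_j\ge0$, and suppose that each sign occurs at least $d+2$ times among $\eps_1,\ldots,\eps_m$. If \eqref{eq:system} has a nonzero solution $(f,g)$ over $\Q(z)$, then $m\le2k+1+d$.
\end{lemma}

\begin{proof}
The degree of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. Thus $\deg y_j=n_j$. For $\eps=\pm1$, write
\[
P_\eps=f-\eps g=\sum_{a\in A\cup A'}c_{\eps,a}X^a.
\]
The symmetric difference $S$ of $A$ and $A'$ has $2k-2d$ elements, and $\deg c_{1,a}=\deg c_{-1,a}$ for $a\in S$.

If $P_{\eps_j}\neq0$, call an exponent $a$ \emph{dominant for $j$} if it maximizes $\deg c_{\eps_j,a}+an_j$. Since $P_{\eps_j}(y_j)=0$, there are at least two dominant exponents. Let $\alpha_j<\beta_j$ be the smallest and the largest one. If $a$ is dominant for $i$, $a'$ is dominant for $j$, and $n_i<n_j$, then
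\begin{equation}\label{eq:monotone}
a\le a'\qquad\text{provided that }\eps_i=\eps_j\text{ or }a,a'\in S.
\end{equation}
Indeed, under either condition the degrees of the coefficients cancel when the two maximality inequalities are added, which leaves $(a'-a)(n_j-n_i)\ge0$. In particular, the $\alpha_j$ that belong to one sign are distinct.

Suppose that $P_\eps=0$ for some $\eps$. Then $P_{-\eps}=2f$ is nonzero and has exponents in $A\cap A'$. So the sign $-\eps$ occurs at most $d+1$ times, against our assumption. Hence $\alpha_j$ is defined for all $j$. Each exponent occurs at most twice among the $\alpha_j$, and if it occurs twice, then with both signs.

Call $a\in S$ \emph{double} if $a=\alpha_i=\alpha_j$ with $n_i<n_j$, and put $\gamma(a)=\beta_i$ in this case. Since $\beta_i>\alpha_j$, property \eqref{eq:monotone} shows $\gamma(a)\notin S$. As $\gamma(a)>0$, it is one of the $d$ nonzero elements of $A\cap A'$. Now let $a'>a$ be double as well. Then $a'=\alpha_{i'}$ for some $i'$ with $\eps_{i'}=\eps_i$. Applying \eqref{eq:monotone} twice, we obtain first $n_i<n_{i'}$ and then $\gamma(a)\le a'<\gamma(a')$. So $\gamma$ is injective, and there are at most $d$ double exponents.

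Finally, the largest element of $A\cup A'$ does not occur among the $\alpha_j$. Counting the indices $j$ by the value of $\alpha_j$ gives
\[
m\le2(d+1)+(2k-2d)+d-1=2k+1+d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:monomial}]
The bound $3k$ was shown in Section \ref{sec:signed}. Let $p\ge p_0(k)$, where we enlarge $p_0(k)$ so that $r\ge2k+1$. The proof of Theorem \ref{th:lower} with $h=1$, $l=k$, and $X^i$ in place of $U_{C_i}$ gives $Z_p(\cM_k)\ge2k+1$.

For the upper bound, let $f\ne\pm g$ in $\cM_k$ have the same absolute value at $m$ nodes. Since $2k+1\le\frac{5k+1}2$, we may assume $m\ge2k+2$. Choose $A$, $A'$, and signs such that $(f,g)$ solves \eqref{eq:system} at these nodes. We have $\#(A\cup A')=2k+1-d$, so Theorem \ref{th:signed} gives
\[
m\le3k-d.
\]
By Lemmata \ref{lem:newton} and \ref{lem:count}, each of $f-g$ and $f+g$ vanishes at no more than $2k-d$ nodes. So each sign occurs at most $2k-d$ times, and hence at least $d+2$ times. Lemmata \ref{lem:transfer} and \ref{lem:degrees} now yield
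\[
m\le2k+1+d.
\]
Adding the two inequalities gives $2m\le5k+1$.
\end{proof}

\begin{example}
For $k=2$ and every sufficiently large prime $p\equiv1\bmod4$, we have $Z_p(\cM_2)=5$ and $Z_p(\cC_2)=6$. So any six nodes suffice for $\cM_2$, while $\cC_2$ needs seven in the worst case.
\end{example}

\end{document}
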